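# Optimal Consistency Guarantees for Label Cleaning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Duchi show that majority vote over $m$ noisy labels gives every identifying surrogate loss a linear comparison inequality, valid above a certain level of excess risk. With $k\ge3$ classes and margin exponent $\beta$, their level has order $(\log k/m)^{\beta(1+\beta)/(2+4\beta)}$. We determine the best possible level. Majority vote in fact attains $(\log k/m)^{\beta/2}$, with no noise condition number, and no fixed aggregation rule does better in the worst case. A rule that shares one random seed across the dataset does do better. Its expected level is $m^{-\max\{1+\beta,2\beta\}/4}$ for fixed $k$, and it is $O((\log^2k/m)^{1/4})$ for every distribution, with no noise assumption. Our lower bounds match up to constant factors, jointly in $m$ and $k$, for every $\beta\ge0$.

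## 1 Introduction

Suppose that a dataset is built by collecting $m$ noisy labels for each example and reducing them to one. Someone later fits a model to the cleaned data by minimizing a surrogate loss, which may be inconsistent for the task of interest. We would like the cleaning to protect this user, whichever surrogate they choose.

Cheng and Duchi [4] show that majority vote gives such protection. Their main theorem asks only that the surrogate recognize a noiseless label. It bounds excess task risk by a multiple of excess surrogate risk, provided that the former exceeds a level determined by $m$ and the label noise. Beyond binary classification, this level involves a noise condition number, and they leave open whether that dependence is fundamental.

The classical theory of surrogate consistency concerns one label per example [1, 24]. Within it, suitably designed surrogates admit linear comparison inequalities [3, 7], and inconsistent surrogates admit approximate ones [20, 22]. Nueve et al. [19] show that the minimizer of a surrogate can even predict a label of probability zero. To our knowledge, [4] gives the best existing guarantee for a general surrogate applied to aggregated labels.

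We also draw on replicable learning, introduced by Impagliazzo et al. [11]. There, an algorithm uses shared randomness to return the same answer on independent samples. Replicable selection from a finite set is possible through random thresholds [2] or correlated sampling [8, 10], and lower bounds come from isoperimetry [9] and expansion [13]. Those works concern a single sampling distribution. In our problem one seed must serve a population of label distributions constrained by a margin condition, which changes both the optimal rule and the hard instances.

Two questions guide the paper. How small is the level that majority vote achieves? And is majority vote the right way to clean labels? We first sharpen the analysis of the vote, obtaining a bound that implies the theorem of [4]. We then give a seeded vote that needs no noise condition. Finally, we prove that both results are optimal. For fixed $k\ge3$, the levels decay as $m^{-a}$ with the following exponents $a$.

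| | general $\beta$ | $\beta=0$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|---|
| Majority vote, bound of [4] | $\frac{\beta(1+\beta)}{2+4\beta}$ | $0$ | $3/16$ | $1/3$ | $3/5$ |
| Majority vote, sharp | $\beta/2$ | $0$ | $1/4$ | $1/2$ | $1$ |
| Seeded vote, optimal | $\max\{1+\beta,2\beta\}/4$ | $1/4$ | $3/8$ | $1/2$ | $1$ |

## 2 Preliminaries

We work in the setting of [4]. The label space $\mathcal Y$ has $k\ge2$ elements, and $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is the task loss. A measurable score function $f:\mathcal X\to\mathbb R^d$ and a decoder $\mathsf d:\mathbb R^d\to\mathcal Y$ incur the risk $R(f)=\mathbb E[\ell(\mathsf d(f(X)),Y)]$. Its infimum over $f$ is $R^\star$.

For a distribution $p$ on $\mathcal Y$, define the conditional risk and regret
$$L_p(y)=\mathbb E_{Y\sim p}[\ell(y,Y)],\qquad r_p(y)=L_p(y)-\min_{y'}L_p(y').$$
Let $\Delta(p)$ be the second smallest entry of $r_p$, so that $\Delta(p)=0$ at a tie, and let $\overline\Delta(p)$ be the largest entry. We write $p_x$ for the law of $Y$ given $X=x$, and $\Delta(x)$ for $\Delta(p_x)$. The noise condition number of [4] is $\kappa=\overline\Delta/\Delta$. The analysis there treats the Bayes label as unique, and we set $\kappa=\infty$ at ties. Standard basis vectors are written $\mathbf e_y$.

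### 2.1 Label aggregation and identifying surrogates

**Definition 1** (Cheng and Duchi). Let $0<C_1\le C_2<\infty$. A surrogate $\varphi:\mathbb R^d\times\mathcal A\to\mathbb R$ is *$(C_1,C_2)$-identifying* if there are $a_y\in\mathcal A$ and $s_y\in\mathbb R^d$ with $\mathsf d(s_y)=y$ such that, for all $y\ne y'$,
$$\varphi(s_y,a_y)+C_1\le\inf_{\mathsf d(s)\ne y}\varphi(s,a_y),\qquad \varphi(s_y,a_{y'})-C_2\le\inf_s\varphi(s,a_{y'}).$$

Given $X=x$, we observe $Z=(Y_1,\dots,Y_m)$, drawn i.i.d. from $p_x$. An *aggregator* $A$ maps $Z$ to a label, possibly using fresh randomness for each example. Its surrogate risk is
$$R_{\varphi,A}(f)=\mathbb E[\varphi(f(X),a_{A(Z)})],$$
with infimum $R^\star_{\varphi,A}$ over measurable $f$. The generalized majority vote $A_m$ returns a minimizer of $\widehat L(y)=\frac1m\sum_{i=1}^m\ell(y,Y_i)$.

**Definition 2.** For a slope $\zeta>0$, the *consistency floor* $\xi_\zeta(A,P)$ is the smallest $\xi$ such that
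$$R(f)-R^\star\le\frac1\zeta\left(R_{\varphi,A}(f)-R^\star_{\varphi,A}\right)+\xi\quad\text{for all measurable }f.\tag{1}$$

Following [20], the results of [4] use *level-$(\xi,\zeta)$ consistency*: inequality (1) holds without the additive term whenever $R(f)-R^\star\ge\xi$. The two notions agree up to factors of two. Level-$(\xi,\zeta)$ consistency implies $\xi_\zeta\le\xi$, and $\xi_\zeta\le\xi$ implies level-$(2\xi,\zeta/2)$ consistency.

We use the abbreviations
$$\nu=\frac{C_1}{2(C_1+C_2)}\le\frac14,\qquad e_m=\sqrt{\frac2m\log\frac{2k}\nu},\qquad w_m=\sqrt{\frac2m\log\frac2\nu},\qquad H=1+\log k.$$

### 2.2 Noise conditions

For $\beta\ge0$ and $B\ge1$, let $\mathcal P_\beta(B)$ contain the distributions satisfying the Mammen–Tsybakov condition [15]
$$\mathbb P(\Delta(X)\le t)\le Bt^\beta\quad\text{for all }t>0.$$
Every distribution belongs to $\mathcal P_0(1)$.

The theorem of [4] assumes instead that a Bayes rule $f^\star$ satisfies
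$$\mathbb P(\mathsf d\circ f\ne\mathsf d\circ f^\star)\le C_{\rm MT}(R(f)-R^\star)^\alpha\quad\text{for all }f.$$
Take $f$ to predict the runner-up label on $\{\Delta\le t\}$ and to agree with $f^\star$ elsewhere. This gives $\mathbb P(\Delta\le t)\le C_{\rm MT}(t\,\mathbb P(\Delta\le t))^\alpha$. Hence, for $\alpha<1$, the distribution lies in $\mathcal P_\beta(B)$ with $\beta=\alpha/(1-\alpha)$ and $B=C_{\rm MT}^{1/(1-\alpha)}$. For $\alpha=1$, we get $\Delta\ge1/C_{\rm MT}$ almost surely.

In this notation, [4, Theorem 1] states that majority vote is level-$(\xi,C_1/16)$ consistent with
$$\xi=2\,\mathbb P(\kappa(X)>M)+(4C_{\rm MT}Me_m)^{\frac1{1-\alpha}}\tag{2}$$
for every $M>0$. For $k\ge3$, their choice of $M$ gives the exponent $\frac{\alpha}{2(1-\alpha^2)}=\frac{\beta(1+\beta)}{2+4\beta}$.

## 3 Surrogate consistency without a condition number

### 3.1 The reach of majority vote

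We begin with a sharper bound for the same procedure, proved in Appendix A.1.

**Proposition 1.** *For every $(C_1,C_2)$-identifying surrogate and every $P$,*
$$\xi_{C_1/2}(A_m,P)\le\mathbb E\left[\overline\Delta(X)\mathbf 1\{\Delta(X)\le e_m\}\right].$$
*In particular, $\xi_{C_1/2}(A_m,P)\le Be_m^\beta$ for $P\in\mathcal P_\beta(B)$.*

This implies the guarantee (2), with slope $C_1/4$ in place of $C_1/16$. Only $M\ge1$ matters, since $\kappa\ge1$. For $\alpha<1$, splitting on the event $\{\kappa>M\}$ bounds the expectation by $\mathbb P(\kappa>M)+M(C_{\rm MT}e_m)^{1/(1-\alpha)}$, which is at most half of (2). For $\alpha=1$, the floor vanishes once $C_{\rm MT}e_m<1$. When $k=2$ we have $\overline\Delta=\Delta$ and recover the order $e_m^{1+\beta}$ found in [4], so our improvements in rate concern $k\ge3$.

Proposition 1 gives nothing on examples whose best labels are nearly tied. Majority vote really does fail on them.

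**Example 1** (Ties). Consider the multiclass hinge loss [5],
$$\varphi(s,y)=\max_{y'}\left\{\mathbf 1\{y'\ne y\}+\langle s,\mathbf e_{y'}-\mathbf e_y\rangle\right\},\qquad s\in\mathbb R^k,\tag{3}$$
with the argmax decoder. It is $(1,2)$-identifying, with $s_y=\mathbf e_y$ and $a_y=y$. Take the zero-one loss, $p_x=(\frac12,\frac12,0)$, and odd $m$. The vote is uniform on $\{1,2\}$, and the minimal surrogate risk is $1$, by (8) below. For $t>0$, the score $t\mathbf e_3$ has surrogate risk $1+t$ and task regret $\frac12$. The floor is therefore $\frac12$ for every slope and every odd $m$.

Every cleaned label in this example is Bayes optimal. The harm comes from the variation of the cleaned label between draws of $Z$, because Definition 1 says little about mixtures of labels. This suggests accepting a slightly suboptimal label in exchange for returning the same label almost every time.

### 3.2 A seeded vote

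Fix $\tau\ge e_m$ and set $\eta_m=\sqrt{2w_m/H}$. Before cleaning any data, draw a seed $\omega=(T,(E_y)_{y\in\mathcal Y})$ with independent entries, where $T$ is uniform on $[\tau,2\tau]$ and each $E_y$ is standard exponential. Let $\widehat\Delta$ be the difference between the two smallest entries of $\widehat L$. The *seeded vote* is
$$A^\omega_m(Z)=\begin{cases}\arg\min_y\widehat L(y)&\text{if }\widehat\Delta>T,\\[2pt] \arg\min_y\{\widehat L(y)-\eta_mE_y\}&\text{otherwise,}\end{cases}\tag{4}$$
with ties broken by a fixed order.

A clear winner is thus kept, and close contests are settled by a small random preference among the labels. The same seed serves every example. Given the seed, the cleaned examples are still i.i.d.

The ingredients of (4) have precedents. Random thresholds are a basic tool in replicability [11]. Exponential perturbations appear in online learning [12] and graph decomposition [17]. Testing the gap before releasing a winner is familiar from private selection [6, 23].

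**Theorem 1.** *Let $\varphi$ be $(C_1,C_2)$-identifying, let $P$ be arbitrary, and let $\tau\ge e_m$. For every seed $\omega$ and every measurable $f$,*
$$R(f)-R^\star\le\frac2{C_1}\left(R_{\varphi,A_m^\omega}(f)-R^\star_{\varphi,A_m^\omega}\right)+\xi_\omega,$$
*where $\xi_\omega$ does not depend on $f$ and satisfies $0\le\xi_\omega\le\mathbb E[\overline\Delta(X)\mathbf 1\{\Delta(X)\le3\tau\}]$. Moreover,*
$$\mathbb E_\omega[\xi_\omega]\le\mathbb P(\Delta(X)\le3\tau)\cdot\min\left\{1,\ \sqrt{8w_mH}+\frac{2w_m}\tau\right\}.\tag{5}$$

The proof is in Appendix A.2. Since the inequality holds for all $f$ at once, $f$ may depend on the seed and the training data. The rule depends on the surrogate only through $C_2/C_1$, for which any upper bound suffices. One cleaned dataset therefore serves all surrogates obeying that bound.

To express the resulting rates, let $k\ge3$ and $m\ge\log k$, and put
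$$\lambda=\log k,\qquad\delta=\sqrt{\lambda/m},\qquad\gamma=\min\{1,(\lambda^2/m)^{1/4}\}.$$
Define
$$\rho_\beta(m,k)=\begin{cases}\gamma\,\delta^\beta&\text{if }m\le\lambda^4,\\[2pt] \lambda^{|1-\beta|/2}\,m^{-\max\{1+\beta,\,2\beta\}/4}&\text{if }m\ge\lambda^4.\end{cases}\tag{6}$$
The two expressions agree at $m=\lambda^4$.

**Corollary 1.** *Take $\tau=\max\{e_m,\eta_m\}$ if $\beta<1$, and $\tau=e_m$ if $\beta\ge1$. For $k\ge3$, $m\ge\log k$, and $P\in\mathcal P_\beta(B)$,*
$$\mathbb E_\omega[\xi_\omega]\le C B\,\rho_\beta(m,k),$$
*where $C$ depends only on $\beta$ and $C_2/C_1$. With the first choice of $\tau$, every distribution $P$ satisfies*
$$\mathbb E_\omega[\xi_\omega]\le6\left(\frac{H^2\log(2/\nu)}m\right)^{1/4}.\tag{7}$$

Inequality (7) covers Example 1 and every other distribution with ties. For $\beta<1$, seeding improves the power of $m$. For $\beta\ge1$ and $m\ge\lambda^4$, it improves on majority vote by a factor of $\sqrt{\log k}$.

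Using several seeds turns the bound in expectation into one with high probability.

**Corollary 2.** *Partition $\mathcal X$ into countably many measurable cells, each of probability at most $\pi$, and apply (4) with an independent seed on each cell. Let $\bar\xi$ be the right side of (5). For every $t>0$, with probability at least $1-e^{-t}$ over the seeds, inequality (1) holds with $\zeta=C_1/2$ and $\xi=2\bar\xi+\pi t$.*

Appendix A.3 proves both corollaries.

### 3.3 An example: bipartite matching

Let $\mathcal Y$ be the set of $N!$ perfect matchings between two sets of $N$ vertices, with the normalized Hamming loss. Cheng and Duchi [4] show that the structured hinge loss is $(1/N,2)$-identifying. Theorem 1 and (7) give
$$R(f)-R^\star\le2N\left(R_{\varphi,A_m^\omega}(f)-R^\star_{\varphi,A_m^\omega}\right)+\xi_\omega,$$
with
$$\mathbb E_\omega[\xi_\omega]\le6\left(\frac{(1+\log N!)^2\log(8N+4)}m\right)^{1/4}.$$
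Thus $O(N^2\log^3N/\epsilon^4)$ labels per example give an expected floor of at most $\epsilon$, under every distribution on matchings.

## 4 Fundamental limits of label cleaning

Neither rate can be improved for general identifying surrogates. The multiclass hinge loss is already a worst case. In this section the input space is the probability simplex on $\mathcal Y$.

**Theorem 2.** *Fix $\beta\ge0$ and $\zeta\in(0,1]$, and let $\varphi$ be the hinge loss (3). There is $c=c(\beta,\zeta)>0$ such that, for all $k\ge3$ and $m\ge\log k$, some task loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ has the following properties.*

*(i) For every aggregator $A$, there is $P\in\mathcal P_\beta(1)$ with $\xi_\zeta(A,P)\ge c\,\delta^\beta$.*

*(ii) There is $P\in\mathcal P_\beta(1)$ such that every aggregator $A$ has $\xi_\zeta(A,P)\ge c\,\rho_\beta(m,k)$.*

*If $c$ may also depend on $k$, one can take $\ell$ to be the zero-one loss.*

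The proof is in Appendix B. The floor is nondecreasing in $\zeta$, so the restriction $\zeta\le1$ costs nothing.

Part (i) matches Proposition 1. It covers rules that randomize independently for each example, so the sharing of the seed in (4) is essential. Part (ii) matches Corollary 1. Its hard distribution is the same for all aggregators. It therefore applies to every value of every seed, and to rules tuned with full knowledge of $P$.

The obstruction also affects exact minimizers. Remark 1 in Appendix B.1 gives a $(1/32,2)$-identifying least-squares surrogate whose population minimizer has excess task risk satisfying the same lower bounds.

## 5 Discussion and future work

For a general identifying surrogate, a cleaned label needs to be both accurate and repeatable. Majority vote pursues only accuracy, and the rate (6) is the optimal compromise between the two. Several questions remain open.

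**Computation.** The seeded vote enumerates $\mathcal Y$. In structured problems, one would prefer a perturbation that preserves the efficiency of minimizing $\widehat L$. We do not know whether such a rule attains (6).

**Particular losses.** Theorem 2 is a worst-case result, and the task loss that forces the powers of $\log k$ is built for that purpose. Particular pairs $(\ell,\varphi)$ can have much smaller floors. We also make no claim of optimality in $B$ or $C_2/C_1$.

**Richer pipelines.** Our lower bounds concern rules that turn $m$ labels into one label without inspecting $x$. They leave open what can be gained by discarding examples or by collecting labels sequentially.

## Appendix A. Proofs of the upper bounds

For an aggregator $A$, write $q_y(p)=\mathbb P(A(Z)=y)$ when $Z\sim p^{\otimes m}$. Say that $A$ *settles on $y$ at $p$* if $q_y(p)\ge1-\nu$. Put $b_A(p)=r_p(y)$ in that case, and $b_A(p)=\overline\Delta(p)$ if $A$ settles on no label.

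The next lemma follows the pointwise bound and the nearest-neighbor argument of [4]. The difference is that the label $y$ need not be optimal.

**Lemma 1.** *We have $\xi_{C_1/2}(A,P)\le\mathbb E[b_A(p_X)]$. This remains true if the aggregator varies measurably with $x$.*

*Proof.* If $A$ settles on $y$ at $p$ and $\mathsf d(s)\ne y$, Definition 1 gives
$$\sum_{y'}q_{y'}(p)\big(\varphi(s,a_{y'})-\varphi(s_y,a_{y'})\big)\ge(1-\nu)C_1-\nu C_2=\frac{C_1}2.$$
Given $f$, let $S$ be the set of $x$ at which $A$ settles on a label $y(x)\ne\mathsf d(f(x))$. Replacing $f(x)$ by $s_{y(x)}$ on $S$ shows that
$$R_{\varphi,A}(f)-R^\star_{\varphi,A}\ge\frac{C_1}2\,\mathbb P(X\in S).$$
On the other hand, $r_{p_x}(\mathsf d(f(x)))\le\mathbf 1\{x\in S\}+b_A(p_x)$ for every $x$. Taking expectations proves the claim. ∎

### A.1 Proof of Proposition 1

Suppose that $\Delta(p)>e_m$, and let $y^\star$ minimize $L_p$. The differences $\ell(y,Y_i)-\ell(y^\star,Y_i)$ lie in $[-1,1]$. Hoeffding's inequality and a union bound give
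$$\mathbb P(A_m(Z)\ne y^\star)\le k\exp(-me_m^2/2)=\nu/2.$$
So $b_{A_m}(p)=0$. For all other $p$, we have $b_{A_m}(p)\le\overline\Delta(p)\le1$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 1

Write $w=w_m$, $\eta=\eta_m$, and $b_\omega=b_{A_m^\omega}$. By Lemma 1, we may take $\xi_\omega=\mathbb E_X[b_\omega(p_X)]$. We fix $p$ and bound $b_\omega(p)$ in two parts.

**Part 1: the perturbed minimizer.** Let $y_E$ be the almost surely unique minimizer of $S_y=L_p(y)-\eta E_y$. Let $\phi(E)$ be the probability, over $Z$, that the second branch of (4) would return a label other than $y_E$.

**Lemma 2.** *We have $\mathbb E[r_p(y_E)]\le\eta H$ and $\mathbb P(\phi(E)>\nu/2)\le2w/\eta$.*

*Proof.* The first claim holds because $r_p(y_E)\le\eta\max_yE_y$ and $\mathbb E[\max_yE_y]=\sum_{j\le k}1/j\le H$.

For the second, put $D_y=S_y-S_{y_E}$ and $N(t)=\#\{y\ne y_E:D_y\le t\}$ for $t\ge0$. For every real $a$,
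$$\mathbb P(E_y\ge a-t/\eta)\le e^{t/\eta}\,\mathbb P(E_y\ge a).$$
Conditioning on the other exponentials therefore gives
$$\mathbb P\Big(S_y\le\min_{y'\ne y}S_{y'}+t\Big)\le e^{t/\eta}\,\mathbb P(y_E=y).$$
Summing over $y$ yields $\mathbb E[N(t)]\le e^{t/\eta}-1$.

Hoeffding's inequality gives $\phi(E)\le\sum_{y\ne y_E}e^{-mD_y^2/2}$. Since $\nu/2=e^{-mw^2/2}$,
$$\mathbf 1\{\phi(E)>\nu/2\}\le\sum_{y\ne y_E}\min\big\{1,e^{-m(D_y^2-w^2)/2}\big\}.$$
We have $mw^2\ge2\log8>4$, so $m(D^2-w^2)/2\ge4(D-w)/w$ whenever $D\ge w$. Let $Q=w(1+E'/4)$, where $E'$ is an independent standard exponential. Each summand is then at most $\mathbb P(Q\ge D_y\mid E)$.

Set $z=w/\eta$. For $z\le\frac12$, it follows that
$$\mathbb P(\phi(E)>\nu/2)\le\mathbb E[N(Q)]\le\frac{e^z}{1-z/4}-1\le2z.$$
The last step holds because $e^z/(1-z/4)-1$ is convex, vanishes at $0$, and is less than $1$ at $z=\frac12$. For $z>\frac12$, the claim is trivial. ∎

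**Part 2: the gap test.** Fix a minimizer $y^\star$ of $L_p$, and consider the event
$$\mathcal E=\big\{\widehat L(y)-\widehat L(y^\star)\ge r_p(y)-\tau\ \text{ for all }y\big\}.$$
Because $\tau\ge e_m$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\nu/2$. On $\mathcal E$, no label beats $y^\star$ by more than $\tau\le T$. So on $\mathcal E$ the first branch of (4), if taken, returns $y^\star$.

If $\Delta(p)>3\tau$, then $\mathcal E$ implies $\widehat\Delta>2\tau\ge T$. Hence $b_\omega(p)=0$ for every seed. Together with $b_\omega\le\overline\Delta$, this proves the deterministic bound on $\xi_\omega$.

For general $p$, put $g=\mathbb E[\widehat\Delta]$. Changing one label moves each order statistic of $\widehat L$ by at most $1/m$, and so moves $\widehat\Delta$ by at most $2/m$. By the bounded differences inequality [16], each of the events $\{\widehat\Delta\ge g+w\}$ and $\{\widehat\Delta\le g-w\}$ has probability at most $e^{-mw^2/2}=\nu/2$. This has two consequences.

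- If $T<g-w$, the rule settles on $y^\star$.
- If $T>g+w$ and $\phi(E)\le\nu/2$, the rule settles on $y_E$.

Therefore
$$b_\omega(p)\le\mathbf 1\{|T-g|\le w\}+\mathbf 1\{\phi(E)>\nu/2\}+r_p(y_E).$$
By Lemma 2 and the choice of $\eta$,
$$\mathbb E_\omega[b_\omega(p)]\le\frac{2w}\tau+\frac{2w}\eta+\eta H=\frac{2w}\tau+\sqrt{8wH}.$$
Also $b_\omega\le1$. Integrating over $\{x:\Delta(x)\le3\tau\}$ proves (5). ∎

### A.3 Proofs of Corollaries 1 and 2

Up to constants depending on $\nu$,
$$e_m\asymp\delta,\qquad\eta_m\asymp(\lambda^2m)^{-1/4},\qquad\sqrt{w_mH}\asymp(\lambda^2/m)^{1/4},\qquad w_m/e_m\asymp\lambda^{-1/2}.$$
We substitute these into (5).

If $m\le\lambda^4$, then $\eta_m\lesssim\delta$ and $\lambda^{-1/2}\le(\lambda^2/m)^{1/4}$. Either choice of $\tau$ gives a bound of order $B\delta^\beta\gamma$.

If $m\ge\lambda^4$ and $\beta\ge1$, then $(\lambda^2/m)^{1/4}\le\lambda^{-1/2}$. The bound has order $B\delta^\beta\lambda^{-1/2}$.

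If $m\ge\lambda^4$ and $\beta<1$, then $\tau\asymp\eta_m$ and $2w_m/\tau\le\sqrt{2w_mH}$. The bound has order $B(\lambda^2m)^{-\beta/4}(\lambda^2/m)^{1/4}$.

These are the values in (6). Whenever $\tau\ge\eta_m$, the right side of (5) is at most $3\sqrt{2w_mH}$, which gives (7). This proves Corollary 1.

For Corollary 2, Lemma 1 bounds the floor by $\sum_iW_i$, where
$$W_i=\mathbb E_X\big[b_{\omega_i}(p_X)\mathbf 1\{X\in\text{cell }i\}\big].$$
The $W_i$ are independent and lie in $[0,\pi]$. By the proof of Theorem 1, their means sum to at most $\bar\xi$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E[\exp(\sum_iW_i/\pi)]\le\exp(2\bar\xi/\pi)$. Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Throughout this appendix, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\beta$ and $\zeta$. Section B.1 reduces the theorem to bounding an average cost. Section B.2 treats the zero-one loss, which also settles all bounded $k$. Sections B.3–B.5 treat large $k$.

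### B.1 Two reductions

Put $h=\zeta/24$. For an aggregator $A$, define
$$u_y(p)=\min\left\{1,\frac{(q_y(p)-1/2)_+}h\right\}.$$
The vector $u(p)$ has at most one nonzero entry. Call $A$ *decided at $p$, with value $y$*, if $u(p)=\mathbf e_y$, and *undecided* if there is no such $y$. Define the cost
$$\Gamma(p)=\begin{cases}r_p(y)&\text{if $A$ is decided at $p$ with value }y,\\ 1/8&\text{if $A$ is undecided at }p.\end{cases}$$

**Lemma 3.** *Suppose that some $p_\dagger$ has $\Delta(p_\dagger)=1$. Let $\bot$ be a label, let $\sigma\in(0,1]$, and let $\Pi$ be a law on label distributions such that*
$$r_p(\bot)\ge\tfrac14\quad\Pi\text{-almost surely},\qquad\Pi(\Delta\le t)\le(t/\sigma)^\beta\quad\text{for all }t>0.$$
*Then there is $P\in\mathcal P_\beta(1)$ such that every aggregator satisfies $\xi_\zeta(A,P)\ge\sigma^\beta\,\mathbb E_\Pi[\Gamma]$.*

*Proof.* Draw $X$ from $\Pi$ with probability $\sigma^\beta$, and otherwise set $X=p_\dagger$. Let $p_x=x$. This distribution belongs to $\mathcal P_\beta(1)$.

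We use the standard identity for the hinge loss (cf. [14, 24])
$$\inf_s\sum_yq_y\varphi(s,y)=\min\Big\{1,\ 2\big(1-\max_yq_y\big)\Big\}.\tag{8}$$
To check it, suppose that coordinate $y$ of $s$ is largest and leads the next by $t\ge0$. The sum is then at least $q_y(1-t)_++(1-q_y)(1+t)$, which is minimized at $t=0$ or $t=1$. The scores $0$ and $\mathbf e_y$ attain these two values.

We now choose $f$. Where $A$ is decided with value $y$, take $f(p)=\mathbf e_y$, which has zero conditional excess surrogate risk. Where $A$ is undecided and $r_p(\bot)\ge\frac14$, take $f(p)=h\mathbf e_\bot$, whose excess is at most $(1+h)-(1-2h)=\zeta/8$. Elsewhere, take a minimizer in (8).

The task regret minus $\zeta^{-1}$ times the surrogate excess is then nonnegative everywhere. It is at least $\Gamma(p)$ for $\Pi$-almost every $p$. Integrating proves the lemma. ∎

The next lemma says that changing the decided value requires a stretch of indecision. It is a differential form of the argument for the replicable coin problem [11].

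**Lemma 4.** *Let $z\mapsto p_z$ be a Lipschitz family of distributions with common support, indexed by an interval or by $\mathbb R^n$. Suppose that, almost everywhere, its Fisher information in every unit direction is at most $I$. Then, almost everywhere,*
$$\sum_y\|\nabla_zu_y(p_z)\|_2\le\frac{\sqrt{mI}}{2h}\mathbf 1\{A\text{ is undecided at }p_z\}\le\frac{4\sqrt{mI}}h\,\Gamma(p_z).$$

*Proof.* A directional derivative of $q_y(p_z)$ is the covariance of $\mathbf 1\{A(Z)=y\}$ with the corresponding derivative of the log likelihood of $Z$. Cauchy–Schwarz gives $\|\nabla q_y\|_2\le\sqrt{mI}/2$.

The Lipschitz function $z\mapsto u_y(p_z)$ has zero gradient almost everywhere on $\{u_y=0\}$ and on $\{u_y=1\}$. On $\{0<u_y<1\}$ its gradient is $\nabla q_y/h$. These last sets are disjoint as $y$ varies, and $A$ is undecided on each of them. ∎

### B.2 The zero-one loss

Let $p_t=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$ for $|t|\le\frac14$. Take $\bot=3$, and let $p_\dagger$ be a point mass. Then $\Delta(p_t)=|t|$, $r_{p_t}(\bot)\ge\frac12$, and the Fisher information is $1/(1-t^2)\le4$.

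For each $\sigma\in(0,\frac14]$ and each aggregator, one of the following holds.

- **(a)** The undecided parameters in $[-\sigma,\sigma]$ have Lebesgue measure at least $h/\sqrt m$.
- **(b)** $\Gamma(p_t)\ge\sigma/2$ throughout $[\sigma/2,\sigma]$, or throughout $[-\sigma,-\sigma/2]$.

Indeed, if $u_1(p_t)$ takes both values $0$ and $1$ on $[-\sigma,\sigma]$, then Lemma 4 gives (a). If it never equals $1$, the rule is undecided or wrong throughout $[\sigma/2,\sigma]$. If it never equals $0$, the same is true throughout $[-\sigma,-\sigma/2]$.

For $\beta\le1$, take $\sigma=m^{-1/4}/4$, and let $t$ be uniform on $[-\sigma,\sigma]$. The resulting law $\Pi$ satisfies the conditions of Lemma 3, and
$$\mathbb E_\Pi[\Gamma]\ge\min\left\{\frac h{16\sigma\sqrt m},\frac\sigma8\right\}\gtrsim m^{-1/4}.$$
Hence $\xi_\zeta\gtrsim m^{-(1+\beta)/4}$ for every aggregator.

Next apply the alternative with $\sigma=\frac14$. In either case, the set
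$$S=\left\{t:\ \frac h{4\sqrt m}\le|t|\le\frac14,\ \ \Gamma(p_t)\ge\frac18\right\}$$
has measure at least $h/(2\sqrt m)$. For any $t\in S$, Lemma 3 applied to the point mass at $p_t$, with scale $|t|$, gives a distribution with $\xi_\zeta\gtrsim m^{-\beta/2}$. This is part (i).

For $\beta\ge1$, let $t$ have density proportional to $|t|^{\beta-1}$ on $[-\frac14,\frac14]$. This law does not depend on $A$, satisfies the conditions of Lemma 3 with scale $\frac14$, and gives $S$ probability $\gtrsim m^{-\beta/2}$. This completes part (ii).

We have proved the last assertion of the theorem, and hence the full theorem for $k$ below any bound depending only on $\zeta$. From now on, $k$ is sufficiently large in terms of $\zeta$.

### B.3 A task loss for large label spaces

Let $n=\lfloor\frac15\log_2k\rfloor$, so that $n\le\lambda\le7n$. Define sets of *candidates* and *observations*,
$$\mathcal C=\{\pm1\}^n\times[2^n],\qquad\mathcal O=[n]\times\{\pm1\}\times\mathbb F_2^{2n+1}.$$
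Each has fewer than $32^n\le k$ elements, so we identify each with a proper subset of $\mathcal Y$. Assign to the candidates $a\in\mathcal C$ distinct nontrivial characters $\chi_a:\mathbb F_2^{2n+1}\to\{\pm1\}$. Under the uniform law, these are orthonormal and have mean zero.

For a candidate $(v,j)$ and an observation $(i,b,g)$, set
$$\ell\big((v,j),(i,b,g)\big)=\frac12-\frac14\big(v_ib+\chi_{(v,j)}(g)\big).$$
Set $\ell(y,y')=1$ if $y\notin\mathcal C$ and $y'\in\mathcal O$. Set $\ell(y,y')=\mathbf 1\{y\ne y'\}$ if $y'\notin\mathcal O$. A point mass outside $\mathcal O$ serves as $p_\dagger$, and any label outside $\mathcal C$ serves as $\bot$.

For $\theta\in[-\frac12,\frac12]^n$ and $\mu\in\mathbb R_+^{\mathcal C}$ with $\|\mu\|_1\le\frac12$, define a distribution on $\mathcal O$ by
$$p_{\theta,\mu}(i,b,g)=\frac{1+b\theta_i}{2n}\cdot\frac{1+\sum_a\mu_a\chi_a(g)}{2^{2n+1}}.$$
Under it, the candidate $(v,j)$ has conditional risk $\frac12-\frac14\operatorname{gain}(v,j)$, where
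$$\operatorname{gain}(v,j)=\frac{\langle v,\theta\rangle}n+\mu_{(v,j)}.\tag{9}$$
We think of $\mu_a$ as a bonus for the candidate $a$. The largest gain is nonnegative, so every non-candidate has regret at least $\frac12$.

The two factors of $p_{\theta,\mu}$ describe independent variables. The Fisher information in the direction $(\dot\theta,\dot\mu)$ is therefore
$$\frac1n\sum_i\frac{\dot\theta_i^2}{1-\theta_i^2}+\mathbb E_{g\sim\mathrm{unif}}\left[\frac{(\sum_a\dot\mu_a\chi_a(g))^2}{1+\sum_a\mu_a\chi_a(g)}\right]\le\frac2n\|\dot\theta\|_2^2+2\|\dot\mu\|_2^2.\tag{10}$$

Put $t_0=\frac14\sqrt{n/m}$, so that $t_0\le\frac14$ and $t_0\asymp\delta$. The usual second-moment calculation for sparse alternatives shows that a bonus of this size, placed at random, is almost invisible.

**Lemma 5.** *For every $\theta$, every $v\in\{\pm1\}^n$, and every $t\in[0,t_0]$,*
$$2^{-n}\sum_j\big\|u(p_{\theta,t\mathbf e_{(v,j)}})-u(p_{\theta,0})\big\|_1\le\varepsilon_n:=\frac2h\,2^{-n/4}.$$

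*Proof.* The likelihood ratio of $p_{\theta,t\mathbf e_a}^{\otimes m}$ to $p_{\theta,0}^{\otimes m}$ is $\Lambda_a=\prod_{l=1}^m(1+t\chi_a(g_l))$. Under $p_{\theta,0}^{\otimes m}$, the functions $\Lambda_a-1$ are orthogonal, each with squared norm $(1+t^2)^m-1\le2^{n/2}$.

Apply Bessel's inequality to the function $Z\mapsto\mathbb P(A(Z)=y\mid Z)$, and sum over $y$. The squares of these functions sum to at most one, so
$$\sum_a\|q(p_{\theta,t\mathbf e_a})-q(p_{\theta,0})\|_2^2\le2^{n/2}.$$
A difference $u(p)-u(p')$ has at most two nonzero entries. Hence $\|u(p)-u(p')\|_1\le\frac2h\|q(p)-q(p')\|_2$. Averaging over $j$ and applying Cauchy–Schwarz completes the proof. ∎

### B.4 Part (i), and part (ii) when $\beta\ge1$ and $m\ge\lambda^4$

Write $p_{a,t}$ for $p_{0,t\mathbf e_a}$, where $0<t\le\frac12$. By (9), its best label is $a$ and its gap is $t/4$.

By Lemma 5, the average of $u_a(p_{a,t_0})$ over $a\in\mathcal C$ is at most $4^{-n}+\varepsilon_n\le\frac14$. At least half the candidates therefore satisfy $u_a(p_{a,t_0})\le\frac12$. For each such $a$, we claim that
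$$S_a=\{t\in[t_0,\tfrac12]:\Gamma(p_{a,t})\ge\tfrac1{16}\}$$
has measure at least $h/(2\sqrt m)$. If $u_a(p_{a,t})=1$ for some $t\in[\frac14,\frac12]$, this follows from Lemma 4 and (10). Otherwise the rule is undecided or wrong throughout $[\frac14,\frac12]$, and that interval lies in $S_a$.

For part (i), choose one such $a$ and some $t\in S_a$. Apply Lemma 3 to the point mass at $p_{a,t}$, with $\sigma=t_0/4$. This gives $\xi_\zeta\gtrsim\delta^\beta$.

For $\beta\ge1$, let $a$ be uniform on $\mathcal C$, and independently let $t$ have density proportional to $t^{\beta-1}$ on $[0,\frac12]$. Lemma 3 applies with $\sigma=\frac18$. For every aggregator, it gives
$$\xi_\zeta\gtrsim\frac{t_0^{\beta-1}}{\sqrt m}\asymp\lambda^{(\beta-1)/2}m^{-\beta/2}.$$
This equals $\rho_\beta(m,k)$ when $m\ge\lambda^4$.

### B.5 The remaining cases of part (ii)

Two cases remain: **(I)** $m\le\lambda^4$, and **(II)** $m>\lambda^4$ with $\beta<1$.

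As in [9], we view the decided values of the rule as the cells of a partition, and show that small cells must have a large boundary. The new difficulty is that a typical $\theta$ has a very small gap, so the margin condition allows it little mass. We enlarge the gap with a bonus, and then show that a rule of low cost cannot make use of the bonus.

We need two standard facts about standard Gaussian vectors in $\mathbb R^n$. The first is the $L^1$ Poincaré inequality [21]: for Lipschitz $F:\mathbb R^n\to\mathbb R$,
$$\mathbb E|F(G)-\mathbb EF(G)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F(G)\|_2.\tag{11}$$
The second follows from hypercontractivity [18]. If $U$ and $U'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I_n$, where $\varrho\in[0,1]$, then every Borel set $K$ satisfies
$$\mathbb P(U\in K,\ U'\in K)\le\mathbb P(U\in K)^{2/(1+\varrho)}.\tag{12}$$

**Part 1: the hard distribution.** Set $\epsilon=10^{-6}\gamma$ and $s=8/\sqrt n<1$. Let $\tau=t_0/2$ in case (I), and $\tau=1024\epsilon/n$ in case (II). Then
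$$\frac{1024\,\epsilon}n\le\tau\le\frac14,\qquad\frac{\epsilon\sqrt m}n\lesssim\frac1\gamma.\tag{13}$$
The first inequality uses $\gamma/\lambda\le\delta$ in case (I), together with $\lambda\le7n$. The last uses $\gamma^2\sqrt m\le\lambda$.

Let $G_0,G,G'$ be standard Gaussian vectors and let $J$ be uniform on $[2^n]$, all independent. Put
$$v=\operatorname{sign}(G_0),\qquad U=\sqrt{1-s^2}\,G_0+sG,\qquad U'=\sqrt{1-s^2}\,G_0+sG'.$$
With $\Phi$ the standard normal distribution function, define $\theta(z)_i=\epsilon(2\Phi(z_i)-1)$. This map is $\epsilon$-Lipschitz and preserves signs. The vector $\theta=\theta(U)$ is uniform on $[-\epsilon,\epsilon]^n$.

The shortfall of $v$ is $D=(\|\theta\|_1-\langle v,\theta\rangle)/n\in[0,2\epsilon]$. It satisfies
$$\mathbb E[D]\le\epsilon\,\mathbb E\big[|U_1|-v_1U_1\big]=\epsilon\sqrt{2/\pi}\,\big(1-\sqrt{1-s^2}\big)\le\frac{64\epsilon}n.\tag{14}$$
In particular, $\mathbb P(D>\tau)\le\frac1{16}$.

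Define the random label distribution
$$p^0=p_{\theta,(\tau+D)\mathbf e_{(v,J)}}.$$
Its bonus is at most $\frac14+2\epsilon\le\frac12$. The candidate $(v,J)$ has gain $\|\theta\|_1/n+\tau$, and every other candidate has gain at most $\|\theta\|_1/n$. Thus $\Delta(p^0)\ge\tau/4$ always. In case (I), let $\Pi$ be the law of $p^0$.

In case (II), we also include a path that transfers the bonus. On the event $\{D\le\tau,\ \operatorname{sign}U\ne v\}$, let $p^t=p_{\theta,\mu_t}$ for $t\in[0,1]$, where
$$\mu_t=(1-t)(\tau+D)\,\mathbf e_{(v,J)}+t\tau\,\mathbf e_{(\operatorname{sign}U,J)}.$$
Off this event, let $p^t=p^0$. Take $\Pi$ to be the equal mixture of the law of $p^0$ and the law of $p^t$, with $t$ independent and uniform on $[0,1]$.

We check the margin condition along a nonconstant path. After subtracting $\|\theta\|_1/n$, the two favored candidates have gains $\tau-t(\tau+D)$ and $t\tau$, and all others have gain at most zero. The two gains cross at $t_1=\tau/(2\tau+D)\ge\frac13$. Their maximum is therefore at least $\tau/3$, and they differ by at least $2\tau|t-t_1|$. Hence
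$$\Delta(p^t)\ge\min\left\{\frac\tau{12},\frac{\tau|t-t_1|}2\right\}.$$
In case (II), it follows that $\Pi(\Delta\le x)\le\min\{1,12x/\tau\}\le(12x/\tau)^\beta$ for all $x>0$.

In both cases, $\Pi$ does not depend on $A$, and Lemma 3 applies with $\sigma=\tau/12$. We have $\tau\asymp\delta$ in case (I) and $\tau\asymp\gamma/\lambda$ in case (II), so $\tau^\beta\gamma\asymp\rho_\beta(m,k)$ in each. It remains to prove that every aggregator satisfies
$$\overline\Gamma:=\mathbb E_\Pi[\Gamma]\gtrsim\gamma.\tag{15}$$
We will use that $\mathbb E[\Gamma(p^0)]\le2\overline\Gamma$ and, in case (II), that $\mathbb E\int_0^1\Gamma(p^t)\,dt\le2\overline\Gamma$.

**Part 2: nearby parameters receive the same label.** Let $V=u(p^0)$. Define $V'$ in the same way, with $G'$ in place of $G$.

Fix $(G_0,J)$ and move $G$ in a unit direction. Then $\|\dot\theta\|_2\le\epsilon s$ and $|\dot D|\le2\|\dot\theta\|_1/n\le2\epsilon s/\sqrt n$. By (10), the Fisher information of $G\mapsto p^0$ is at most $10\epsilon^2s^2/n=640\epsilon^2/n^2$.

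Given $(G_0,J)$, the vectors $V$ and $V'$ have the same law. Apply (11) to each coordinate, and then use the triangle inequality, Lemma 4, and (13). This gives
$$\mathbb E\|V-V'\|_1\lesssim\frac{\epsilon\sqrt m}n\,\overline\Gamma\lesssim\frac{\overline\Gamma}\gamma.\tag{16}$$

**Part 3: removing the dependence on $v$.** Define
$$F_j(z)=\begin{cases}u(p_{\theta(z),0})&\text{in case (I)},\\ u(p_{\theta(z),\tau\mathbf e_{(\operatorname{sign}z,j)}})&\text{in case (II)}.\end{cases}$$

In case (I), the event $D\le\tau$ implies $\tau+D\le t_0$. Conditioning on $(G_0,G)$ and applying Lemma 5 gives
$$\mathbb E\big[\|V-F_J(U)\|_1\mathbf 1\{D\le\tau\}\big]\le\varepsilon_n.$$

In case (II), we have $F_J(U)=u(p^1)$ whenever $D\le\tau$. This includes the event $\operatorname{sign}U=v$, on which $D=0$. By (10), the path $t\mapsto p^t$ has Fisher information at most $10\tau^2$. Lemma 4 and (13) give
$$\mathbb E\big[\|V-F_J(U)\|_1\mathbf 1\{D\le\tau\}\big]\lesssim\tau\sqrt m\,\overline\Gamma\lesssim\frac{\overline\Gamma}\gamma.$$

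In either case, Markov's inequality yields
$$\mathbb P\big(\|V-F_J(U)\|_1\ge\tfrac12\big)\le\frac1{16}+2\varepsilon_n+C\,\frac{\overline\Gamma}\gamma.\tag{17}$$
Here and below, $C$ depends only on $\zeta$ and may change between lines.

**Part 4: accurate cells are small.** For a candidate $y=(v',j')$ and an index $j$, let
$$K_{j,y}=\left\{z:\ [F_j(z)]_y>\tfrac12,\ \ \langle v',\theta(z)\rangle\ge n\epsilon/4\right\}.$$
For fixed $j$, these sets are disjoint. By Hoeffding's inequality, each has Gaussian measure at most $e^{-n/32}$.

The pair $(U,U')$ is independent of $J$ and has correlation $\varrho=1-s^2$, for which $2/(1+\varrho)\ge1+32/n$. Conditioning on $J$ and applying (12) gives
$$\mathbb P\big(U,U'\in K_{J,y}\text{ for some }y\big)\le\max_j\sum_y\mathbb P(U\in K_{j,y})^{1+32/n}\le e^{-1}.\tag{18}$$

We now bound the same probability from below. Let $\mathcal G$ be the event that
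$$\Gamma(p^0)<\frac\epsilon{32},\qquad\frac{\|\theta\|_1}n\ge\frac{3\epsilon}8,\qquad D\le\frac\epsilon8,\qquad\|V-F_J(U)\|_1<\frac12.$$
Markov's inequality, Hoeffding's inequality, (14), and (17) bound the probabilities that these four conditions fail, respectively. Together they give
$$\mathbb P(\mathcal G^c)\le\frac1{16}+e^{-n/32}+\frac{512}n+2\varepsilon_n+C\,\frac{\overline\Gamma}\gamma\le\frac18+C\,\frac{\overline\Gamma}\gamma$$
once $n$ is large enough in terms of $\zeta$.

On $\mathcal G$, the rule is decided at $p^0$, and its value is a candidate $y=(v',j')$ with regret below $\epsilon/32$. We claim that
$$\frac{\langle v',\theta\rangle}n\ge\frac{\|\theta\|_1}n-\frac\epsilon8\ge\frac\epsilon4.$$
If $y=(v,J)$, this follows from $D\le\epsilon/8$. Otherwise $y$ receives no bonus, and it follows from (9) and the bound on the regret. Since $V=\mathbf e_y$, the last condition in $\mathcal G$ gives $[F_J(U)]_y>\frac12$. Hence $U\in K_{J,y}$.

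Let $\mathcal G'$ be the corresponding event for $G'$. On $\mathcal G\cap\mathcal G'\cap\{\|V-V'\|_1<2\}$, the two decided values agree, so $U$ and $U'$ lie in the same set $K_{J,y}$. Combining this with (16) and (18), we obtain
$$1-\frac14-C\,\frac{\overline\Gamma}\gamma\le e^{-1}.$$
This proves (15) and completes the proof of Theorem 2. ∎

## Remark for Appendix B.1

**Remark 1** (Exact minimizers). The hinge loss enters the proof only through Lemma 3. Consider instead
$$\varphi(s,y)=\|s-\mathbf e_y-\tfrac34\mathbf e_\bot\|_2^2$$
with the argmax decoder. In the vector $s_y=\mathbf e_y+\frac34\mathbf e_\bot$, coordinate $y$ leads by at least $\frac14$, so this surrogate is $(1/32,2)$-identifying. Its conditional minimizer is $q(p)+\frac34\mathbf e_\bot$.

Take $h=\frac14$. The minimizer decodes to $\bot$ when $A$ is undecided, and to $y$ or $\bot$ when $A$ is decided with value $y$. Its regret is thus at least $\Gamma(p)/4$ whenever $r_p(\bot)\ge\frac14$. Under the distribution of Lemma 3, the population minimizer has excess task risk at least $\sigma^\beta\mathbb E_\Pi[\Gamma]/4$. The rest of Appendix B applies unchanged, with constants depending only on $\beta$.
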